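# Safe Imitation without Resets: Optimal Query Complexity through Geometric Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

An imitator acts for $T$ rounds in an environment that never resets. It may hand any round to a demonstrator, whose policy is one of $N$ known candidates. Cohen, Hutter and Nanda (2022) introduced this model with the aim that events which are unlikely under the demonstrator should stay unlikely under the imitator. With failure probability $\delta$, their imitator makes $O(N^{5/3}T^{2/3}/\delta)$ queries and incurs a Kullback–Leibler (KL) divergence of the same order. We determine the optimal trade-off up to universal constants. For $\varepsilon\le T$, guaranteeing $\mathbb P(E)\le e^{\varepsilon}\mathbb P^{\rm dem}(E)+\delta$ for every event $E$ takes
$$\Theta\big(T\min\{1,(N+\log(1/\delta))/\varepsilon\}\big)$$
queries. In particular, both $\varepsilon$ and the number of queries can be $O(\sqrt{(N+\log(1/\delta))T})$. If the candidates' log-probability ratios are at most $B$, then $N$ improves to $B\log(1+N/B)$, which is optimal over long horizons. Our imitator samples from a weighted geometric mean of the candidates. The gap between this mean and the arithmetic one controls both the cost of acting and the value of a query.

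## 1 Introduction

Imitation learning trains an agent to behave like a trusted demonstrator. Most guarantees for it assume repeated episodes and a bounded loss (Ross et al., 2011; Foster et al., 2024), so that early errors are forgiven. They say little about an agent that lives through a single trajectory, where one action that the demonstrator would never take may have permanent consequences.

Cohen et al. (2022) formalized this situation. The environment and the demonstrator may depend on the whole history, nothing resets, and the imitator can ask the demonstrator to act in its place. Their imitator gives each action its smallest probability among the plausible candidates and queries with the remaining probability. For a uniform prior on $N$ candidates and failure probability $\delta$, they bound the expected number of queries by $O(N^{5/3}T^{2/3}/\delta)$. Outside the failure event, they bound the KL divergence from the demonstrator's trajectory law by the same order. Their bound on a bad event is informative only when the demonstrator's probability of that event is exponentially small in this quantity. The same imitator was later proposed as the reference policy for KL-regularized reinforcement learning (Cohen et al., 2024). We know of no better guarantee in this model, and no matching lower bound.

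The following question has thus remained open: *How often must an imitator consult the demonstrator to keep every unlikely event unlikely?*

We answer it with an idea from multi-teacher distillation. Di et al. (2026) associate teacher-generated data with the arithmetic mean of the teachers, and student-generated data scored by teacher log-probabilities with their geometric mean. They also show that one teacher of small weight can suppress a response under the geometric mean, which they identify as a source of fragility. For safety, such a veto is what one wants. We therefore treat the candidates as teachers, act with their geometric mean, and learn the weights from both kinds of data. We obtain the following results.

- We give an imitator that queries at any chosen rate $\theta$, plus $O(N+\log(1/\delta))$ further times. Outside an event of probability $\delta$, it inflates no probability by more than $e^\varepsilon$, where $\varepsilon=O((N+\log(1/\delta))/\theta)$ is **independent of the horizon**. A decaying rate makes both $\varepsilon$ and the number of queries $O(\sqrt{(N+\log(1/\delta))T})$.
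- We prove **matching lower bounds**, already with two actions and no observations. For classes with log-probability ratios at most $B$, we identify the complexity as $B\log(1+N/B)+\log(1/\delta)$. Its first term runs from $\log N$ to $N$ as the possible vetoes become stronger.
- We compare our rule with two alternatives. The Bayesian mixture can be unsafe even when it queries half of the time. Every imitator that underestimates all action probabilities, as that of Cohen et al. does, needs $\Omega(T^{2/3})$ queries.

**Notation.** We write $[n]=\{1,\dots,n\}$, and logarithms are natural. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only. We have not optimized constants.

## 2 Related Work

**Learning with expert queries.** DAgger (Ross et al., 2011) and its selective variants (Sekhari et al., 2023) query an expert on the learner's own episodes and control expected loss. Plaut et al. (2025) avoid catastrophe with a vanishing query rate, using an assumption that the mentor's actions transfer between nearby inputs. The closest work is Cohen et al. (2022), whose protocol we adopt. Our lower bound for large $N$ adapts the familiar example showing that an error-free learner may have to abstain $N-1$ times (Li et al., 2008). Sample amplification (Axelrod et al., 2020) asks a related question for independent data in total variation.

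**Aggregating distributions.** Linear and logarithmic pools are classical (Genest and Zidek, 1986), as are their characterizations through the two directions of KL divergence (Abbas, 2009). Neyman and Roughgarden (2021) show that the logarithmic pool's advantage over the average expert is the same for every outcome, which is the identity in Lemma 4.1(i). Pairing the two pools with off- and on-policy feedback comes from Di et al. (2026). Vyas et al. (2023) use minima and geometric means of fixed models to bound the probability of unwanted outputs, and Kalai et al. (2025) develop a related consensus rule. These two rules do not learn from a demonstrator. Compton et al. (2026) obtain optimal high-probability aggregation rates without bounded ratios in forward KL, whereas safety concerns the opposite direction.

**Relevant online learning theory.** Querying at random times is standard in label-efficient prediction (Cesa-Bianchi et al., 2005). Our weights are implicitly normalized, as in Audibert and Bubeck (2009). They have the Bose–Einstein form and interpolate between exponential weights and log-barrier weights (Foster et al., 2016); see Bubeck et al. (2018) for another hybrid of the two. Our safety criterion is the one-sided form of the inequality defining approximate differential privacy, and we verify it by the usual tail bound on a log-likelihood ratio (Dwork and Roth, 2014).

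## 3 Preliminaries

Let $\mathcal A$ and $\mathcal O$ be finite sets of actions and observations. The history before round $t$ is $h_t=(a_1,o_1,\dots,a_{t-1},o_{t-1})$. A policy maps histories to distributions on $\mathcal A$. The imitator knows a class $\Pi=\{\pi_1,\dots,\pi_N\}$ containing the demonstrator $\pi_\star$. It knows neither the index $\star$ nor the environment $\mu$.

The *transcript* consists of the history and the record of which rounds were queried. In round $t$, the imitator maps the transcript to a vector $\sigma_t\in[0,1]^{\mathcal A}$ of total mass at most one. Then one of two things happens.

- (Acting) With probability $\sigma_t(a)$, it plays $a_t=a$ itself.
- (Querying) With the remaining probability, the demonstrator plays $a_t\sim\pi_\star(\cdot\mid h_t)$.

The environment returns $o_t\sim\mu(\cdot\mid h_t,a_t)$. As in the safety results of Cohen et al. (2022), neither $\mu$ nor $\pi_\star$ sees who chose the actions. Let $\mathbb P$ be the law of this process, and let $Q_T$ count the queries in the first $T$ rounds. Let $\mathbb P^{\rm dem}$ be the law of the history when the demonstrator always acts.

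**Definition 3.1.** An imitator is *$(\varepsilon,\delta)$-safe* at horizon $T$ if, for every $\pi_\star\in\Pi$, every environment and every $E\subseteq(\mathcal A\times\mathcal O)^T$,
$$\mathbb P(h_{T+1}\in E)\le e^{\varepsilon}\,\mathbb P^{\rm dem}(E)+\delta .$$

We call $\Pi$ *$B$-bounded* if $\pi_j(a\mid h)\le e^B\pi_k(a\mid h)$ for all $j,k,h,a$. The value $B=\infty$ imposes no condition.

**Query complexity.** Define
$$Q^*=\sup_{\mathcal A,\mathcal O,\Pi}\ \inf_{(\varepsilon,\delta)\text{-safe imitators}}\ \sup_{\pi_\star,\mu}\ \mathbb E[Q_T],$$
where $\Pi$ ranges over $B$-bounded classes of size at most $N$. We will express $Q^*$ through
$$\Gamma=B\log(1+N/B)+\log(1/\delta),$$
which is read as $N+\log(1/\delta)$ when $B=\infty$.

## 4 Safe Imitation & Geometric Aggregation

We begin with a single round, and then build the imitator and state its guarantee. Take distributions $p_k$ on $\mathcal A$ and positive weights $\lambda_k$ summing to one. Their two means and their *disagreement* are
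$$m(a)=\sum_k\lambda_kp_k(a),\qquad g(a)=\prod_kp_k(a)^{\lambda_k},\qquad d=\sum_a\big(m(a)-g(a)\big)\in[0,1].$$
An action is *vetoed* if $g(a)<m(a)/2$. We act with the geometric mean restricted to the other actions, and we score demonstrations against a blend of the two means:
$$q(a)=\frac{g(a)\,\mathbf 1\{g(a)\ge m(a)/2\}}{Z},\qquad r(a)=\frac{2m(a)+g(a)}{3-d}. \tag{4.1}$$
Here $Z$ normalizes $q$, which is used only when $d\le1/4$. The vector $r$ is always a distribution. When $m(a)>0$, put $J(a)=\log(m(a)/g(a))\in[0,\infty]$.

**Lemma 4.1.** (i) If $d\le 1/4$, then $Z\ge1/2$ and $\mathbb E_{a\sim q}J(a)\le2d$. Moreover, every $a$ with $q(a)>0$ satisfies
$$\sum_k\lambda_k\log\frac{q(a)}{p_k(a)}=\log\frac1Z\le3d .$$
(ii) If $m(a)>0$, then $\log(m(a)/r(a))\le\frac12\min\{1,J(a)\}-d/3$.

**Remark.** By part (i), acting raises the weighted average of the log-likelihood ratios by $O(d)$, whichever action is drawn. Part (ii) will show that a query earns $\Omega(d)$, whichever action is demonstrated. It remains to choose weights that turn this average statement into one about the true candidate.

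### 4.1 Algorithm Design

Each active candidate carries a score, and higher scores receive larger weights. A score rises when the candidate predicts a demonstration well, since the candidate is then more plausible. It also rises when the imitator's own action is unlikely under the candidate, since safety with respect to that candidate is then at risk.

> **Algorithm 1 (Geometric imitation)**
>
> **Input:** a scale $R\ge1$, a margin $U\in(0,\infty]$, and nonincreasing rates $\theta_t\in(0,1]$.
>
> Set $\eta_t=\theta_t/1000$, $V_1=[N]$ and $s_{1,k}=0$. For $t=1,2,\dots$:
>
> 1. Find the unique $\tau_t>\max_{k\in V_t}s_{t,k}$ for which the following weights sum to one:
> $$\lambda_{t,k}=\frac{1}{R\,(e^{(\tau_t-s_{t,k})/R}-1)},\qquad k\in V_t .$$
> 2. Form $m_t,g_t,d_t,q_t,r_t,J_t$ from these weights and $p_{t,k}=\pi_k(\cdot\mid h_t)$.
> 3. If $d_t>1/4$, make a *forced* query. Otherwise query with probability $\theta_t$, and play $a_t\sim q_t$ if no query is made.
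> 4. For $k\in V_t$, set
> $$s_{t+1,k}=s_{t,k}+\begin{cases}\eta_t\log\dfrac{q_t(a_t)}{p_{t,k}(a_t)}&\text{after acting},\\[3mm] \dfrac1{32}\log\dfrac{\max\{p_{t,k}(a_t),\,e^{-2/\lambda_{t,k}}m_t(a_t)\}}{r_t(a_t)}&\text{after a query}.\end{cases}$$
> If $m_t(a_t)=0$, leave the scores unchanged.
> 5. Keep $V_{t+1}=\{k\in V_t:\ s_{t+1,k}\ge\max_{j\in V_t}s_{t+1,j}-U\}$.

A round takes $O(N|\mathcal A|)$ operations and one scalar root search. With $\ell=\log(3/\delta)$, we use two parameter settings. The last column defines the quantity $\Lambda$ that appears in the guarantee.

| Setting | Class | $R$ | $U$ | $\Lambda$ |
|---|---|---|---|---|
| I | arbitrary | $16(N+\ell)$ | $8(N+\ell)$ | $8(N+\ell)$ |
| II | $B$-bounded, $1\le B\le N$ | $B$ | $\infty$ | $3B\log(1+N/B)+3\ell$ |

The analysis uses the positive convex function $\psi(u)=-\log(1-e^{-u/R})$ and the potential
$$\Phi_t=\min_{\tau>\max_{k\in V_t}s_{t,k}}\Big\{\tau+\sum_{k\in V_t}\psi(\tau-s_{t,k})\Big\}.$$
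Since $\lambda_{t,k}=-\psi'(\tau_t-s_{t,k})$, the minimum is attained at $\tau_t$.

**Lemma 4.2.** In both settings, $\Phi_1+3\ell\le\Lambda\le U$. In every round with $m_t(a_t)>0$,
$$\Phi_{t+1}-\Phi_t\le\Delta_t:=\begin{cases}\eta_t\big(3d_t+J_t(a_t)\big)&\text{after acting},\\ -d_t/96&\text{after a query}.\end{cases}$$

### 4.2 Theoretical Guarantees

**Theorem 4.3.** Let $\delta\in(0,1)$ and run Algorithm 1 in either setting. For every $\pi_\star\in\Pi$ and every environment, there is an event $\mathcal G$ with $\mathbb P(\mathcal G)\ge1-\delta$ such that:

(a) For every $T$ and every $E\subseteq(\mathcal A\times\mathcal O)^T$,
$$\mathbb P(\{h_{T+1}\in E\}\cap\mathcal G)\le\exp(1000\Lambda/\theta_T)\ \mathbb P^{\rm dem}(E).$$

(b) On $\mathcal G$, the entire run contains at most $384\Lambda$ forced queries.

To bound the queries in expectation, we use a *capped* version of the algorithm. If a forced query would violate (b), it stops querying for good and acts arbitrarily. This changes nothing on $\mathcal G$. The capped imitator is therefore $(1000\Lambda/\theta_T,\delta)$-safe at every horizon $T$, and
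$$\mathbb E[Q_T]\le\sum_{t\le T}\theta_t+384\Lambda. \tag{4.2}$$

Taking $\theta_t=\min\{1,\sqrt{\Lambda/t}\}$ in Setting I gives, for all $T\ge\Lambda$ simultaneously,
$$\varepsilon+\mathbb E[Q_T]\lesssim\sqrt{(N+\log(1/\delta))\,T}.$$
By (a), the law of the history given $\mathcal G$ has likelihood ratio at most $e^\varepsilon/(1-\delta)$ with respect to $\mathbb P^{\rm dem}$. Its KL divergence is thus at most $\varepsilon-\log(1-\delta)$. Both the query bound and the KL bound of Cohen et al. (2022) are improved in each of $T$, $N$ and $\delta$. The proof of Theorem 4.3 is in Appendix A.

## 5 Lower Bounds & Minimax Query Complexity

The next theorem shows that the whole trade-off achieved by Algorithm 1 is optimal.

**Theorem 5.1.** Let $N\ge2$, $\varepsilon>0$ and $0<\delta\le1/16$. Suppose that either

- $B=\infty$ and $T\ge\varepsilon$, or
- $4\le B<\infty$ and $T\ge32N(\varepsilon+\log(N/\delta))$.

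Then
$$Q^*\asymp T\min\{1,\Gamma/\varepsilon\}.$$
For $B=\infty$, the lower bound holds with two actions and no observations.

**Remark.** In the worst case, a bounded $\varepsilon$ requires the demonstrator to act in a constant fraction of the rounds, even for two candidates. The reason is that a long trajectory of the demonstrator identifies its policy with overwhelming probability. A safe imitator's trajectory must then identify the policy too, and it can obtain that information only from queries. The proof is in Appendix B.

## 6 Comparison with Other Aggregation Rules

The geometric mean lies between the arithmetic mean and the pointwise minimum. We now examine the standard imitators built from those two rules. Proofs are in Appendix D.

### 6.1 Arithmetic Mixtures

**Proposition 6.1.** Let $T\ge2$. Consider an imitator that queries with probability at most $1/2$ in each round. Otherwise it samples from the posterior mixture obtained from a uniform prior and the demonstrations so far. For some class of two policies, it is not $(\varepsilon,1/16)$-safe for any finite $\varepsilon$.

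A mixture keeps the weighted contribution of every candidate, including actions that the true demonstrator never takes.

### 6.2 Pointwise Minima

Call an imitator *$\delta$-conservative* if, for every demonstrator in the class, with probability at least $1-\delta$ we have $\sigma_t(a)\le\pi_\star(a\mid h_t)$ for all $t\le T$ and all $a$. The imitator of Cohen et al. (2022) is designed to have this property.

**Proposition 6.2.** For every $T$, there is a class of two policies on which every $(1/16)$-conservative imitator has worst-case $\mathbb E[Q_T]\ge T^{2/3}/4$.

**Remark.** The exponent $2/3$ therefore cannot be lowered by a sharper analysis of the earlier imitator. When two candidates differ by $\gamma$, underestimating both leaves mass of order $\gamma$ for queries, while playing between them costs only order $\gamma^2$ in divergence. Algorithm 1 is not conservative, so it does not replace the earlier imitator where pointwise underestimation is itself required.

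## 7 Conclusion

We determined, up to constants, how many demonstrations are needed to keep unlikely events unlikely when the environment never resets. The optimal imitator acts with a geometric aggregate, whose sensitivity to low probabilities lets each plausible candidate veto an action. Our results assume that the class is finite and contains the demonstrator. For finite $B$, our lower bound also requires a horizon larger than the class. Removing these restrictions remains open.

## Appendix A Proof of Theorem 4.3

**Three supermartingales.** Let $F_t$ count the forced queries up to round $t$, and define
$$W_t=\sum_{\substack{i\le t\\ d_i\le1/4}}\Delta_i,\qquad S_t=\sum_{\substack{i\le t\\ \text{acting}}}\eta_i\log\frac{q_i(a_i)}{p_{i,\star}(a_i)},\qquad Y_t=\sum_{\substack{i\le t\\ \text{query}}}\log\frac{r_i(a_i)}{p_{i,\star}(a_i)}.$$
Here $p_{i,\star}=\pi_\star(\cdot\mid h_i)$ whether or not $\star$ is active. We allow $S_t=+\infty$ and $Y_t=-\infty$.

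The process $e^{Y_t}$ is a supermartingale because $\mathbb E_{a\sim p_\star}[r(a)/p_\star(a)]\le1$. So is $e^{-S_t}$, because $\mathbb E_{a\sim q}[(p_\star(a)/q(a))^{\eta}]\le1$ by Jensen's inequality.

For $e^{W_t}$, fix a round with $d\le1/4$. On the support of $q$ we have $J\le\log2$, so $0\le\eta(3d+J)\le1$. We use $e^x\le1+2x$ on $[0,1]$, the bound $e^{-d/96}\le1-d/100$, and Lemma 4.1(i). Conditionally on the past,
$$\mathbb E\,e^{\Delta}\le\theta(1-d/100)+(1-\theta)(1+10\eta d)\le1,$$
since $\eta=\theta/1000$. Thus $e^{W_t}$ is a supermartingale as well. By Lemma E.1, the event
$$\mathcal G=\{W_t\le\ell,\ S_t\ge-\ell,\ Y_t\le\ell\ \text{ for all }t\}$$
has probability at least $1-3e^{-\ell}=1-\delta$. We discard the null event that the demonstrator plays an action of probability zero.

**The demonstrator stays active.** We show by induction that $\star\in V_t$ for all $t$ on $\mathcal G$. Suppose this holds up to round $t$. Then $m_i(a_i)>0$ for all $i\le t$, so Lemma 4.2 applies to these rounds. Each forced query has $\Delta_i\le-1/384$, and hence
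$$\Phi_{t+1}\le\Phi_1+W_t-F_t/384 .$$
The top-scoring candidate is never removed and $\psi>0$, so $\max_{k\in V_t}s_{t+1,k}\le\Phi_{t+1}$. The update rule gives $s_{t+1,\star}\ge S_t-Y_t/32$. On $\mathcal G$, these facts combine into
$$-2\ell\le S_t-\ell\le s_{t+1,\star}\le\max_{k\in V_t}s_{t+1,k}\le\Phi_1+\ell-F_t/384. \tag{A.1}$$
The two ends of (A.1) differ by at most $\Lambda-F_t/384\le U$. Therefore $\star\in V_{t+1}$, which completes the induction. The same chain gives $F_t\le384\Lambda$, proving (b), and
$$-\ell\le S_t\le\Lambda-\ell\qquad\text{for all }t. \tag{A.2}$$

**Change of measure.** Let $X_T$ be the sum of $\log(q_t(a_t)/p_{t,\star}(a_t))$ over the acting rounds $t\le T$. Since $1/\eta_t$ is nondecreasing, summation by parts and (A.2) give, on $\mathcal G$,
$$X_T=\frac{S_T}{\eta_T}-\sum_{t<T}S_t\Big(\frac1{\eta_{t+1}}-\frac1{\eta_t}\Big)\le\frac{S_T+\ell}{\eta_T}\le\frac{1000\Lambda}{\theta_T}=:\varepsilon .$$

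Define a second law $\widetilde{\mathbb P}$ on transcripts. It marks rounds as queried with the algorithm's probabilities, but draws every action from $\pi_\star$. On transcripts that the algorithm cannot produce, it marks rounds arbitrarily. Neither $\pi_\star$ nor $\mu$ sees the marks, so the history has law $\mathbb P^{\rm dem}$ under $\widetilde{\mathbb P}$.

For a transcript of length $T$ with positive $\mathbb P$-probability and finite $X_T$, the ratio of its probabilities under $\mathbb P$ and $\widetilde{\mathbb P}$ is $e^{X_T}$. Consequently
$$\mathbb P(\{h_{T+1}\in E\}\cap\mathcal G)\le\mathbb P(h_{T+1}\in E,\ X_T\le\varepsilon)\le e^\varepsilon\,\mathbb P^{\rm dem}(E).\qquad\blacksquare$$

## Appendix B Proof of Theorem 5.1

**Upper bound.** Use Setting II if $B\le N$, and Setting I otherwise. When $B>N$, concavity gives $B\log(1+N/B)\ge N\log2$. So $\Lambda\lesssim\Gamma$ in both cases.

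If $\varepsilon\le1000\Lambda$, query in every round. Otherwise run the capped algorithm with $\theta_t=1000\Lambda/\varepsilon$. It is $(\varepsilon,\delta)$-safe, and (4.2) together with $T\ge\varepsilon$ gives $\mathbb E[Q_T]\le1384\Lambda T/\varepsilon$.

For the lower bound we use three classes, all without observations. In each case we fix an $(\varepsilon,\delta)$-safe imitator and let $Q$ be its worst-case expected number of queries. Subscripts on $\mathbb P$ and $\mathbb E$ name the demonstrator. Put $L=\log(1/\delta)$.

**Two coins.** Let $\pi_\pm$ play action $1$ with probability $e^{\pm x}/(2\cosh x)$, and action $0$ otherwise. Choose $x>0$ so that $T\log\cosh x=\varepsilon+L$. If $T\ge\varepsilon+L$, then $x\le2$ and this class is $4$-bounded. It is therefore admissible in both cases of the theorem.

Let $E$ be the event that at most $T/2$ actions equal $1$. Each sequence in $E$ has probability at most $(2\cosh x)^{-T}$ under $\pi_+$. Thus $\mathbb P^{\rm dem}_+(E)\le\delta e^{-\varepsilon}$, and likewise $\mathbb P^{\rm dem}_-(E^c)\le\delta e^{-\varepsilon}$. Safety gives $\mathbb P_+(E)+\mathbb P_-(E^c)\le4\delta$. By Lemma E.2(b) and $\delta\le1/16$,
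$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\ge\log\frac1{8\delta}\ge\frac L4 .$$
By Lemmas E.3 and E.5(c), the left side is at most $Q\cdot2x\tanh x\le4Q(\varepsilon+L)/T$. Hence
$$Q\ge\frac{TL}{16(\varepsilon+L)}. \tag{B.1}$$

**Exact vetoes, for $B=\infty$.** Let $M=\min\{N-1,T\}$. Take $M$ disjoint blocks of $n=\lfloor T/M\rfloor$ rounds, so that $nM\ge T/2$. Put $\beta=2(\varepsilon+3M)/(nM)$ and $p=1-e^{-\beta}\le\beta$. The policy $\pi_0$ plays $1$ with probability $p$ in every round. For $k\in[M]$, the policy $\pi_k$ agrees with $\pi_0$, except that it always plays $0$ in block $k$.

Let $H_k$ be the event that block $k$ contains a $1$. Let $E$ be the event that at least $M/2$ of the $H_k$ fail. A union bound over sets of blocks gives
$$\mathbb P_0^{\rm dem}(E)\le2^Me^{-\beta nM/2}\le e^{-\varepsilon}/10 .$$
By safety, $\mathbb P_0(E)\le1/10+1/16\le1/5$. Therefore $\sum_k\mathbb P_0(H_k)\ge2M/5$.

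Since $\mathbb P^{\rm dem}_k(H_k)=0$, safety also gives $\mathbb P_k(H_k)\le\delta$. A transcript in which no query in block $k$ returns $1$ is at least as likely under $\mathbb P_k$ as under $\mathbb P_0$. It follows that
$$\mathbb P_0(H_k)\le\delta+p\,\mathbb E_0[\text{number of queries in block }k].$$
Summing over $k$ gives $pQ\ge(2/5-1/16)M\ge M/3$. Hence
$$Q\ge\frac{M}{3\beta}\ge\frac{TM}{12(\varepsilon+3M)}. \tag{B.2}$$

**Soft vetoes, for $4\le B<\infty$ and $N\ge32$.** Set
$$b=\lfloor\min\{B,N/16\}\rfloor\ge2,\qquad K=b\log(N/b),\qquad \nu=8(\varepsilon+2K)/b,\qquad p=\nu/T .$$
The assumption on $T$ gives $Np\le1/2$. Also $K-b\ge b(\log16-1)\ge3$.

The actions are $0,1,\dots,N$. In every round, candidate $\pi_k$, for $k\in[N]$, plays $k$ with probability $pe^{-B}$, each other nonzero action with probability $p$, and $0$ otherwise. This class is $B$-bounded. As a reference outside the class, let $\pi_0$ give probability $p$ to every nonzero action. Then $\pi_k\le(1+2p)\pi_0$ pointwise, so $\mathrm{KL}(\pi_k\|\pi_0)\le2p$.

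Let $\mathcal L$ be the set of nonzero actions played fewer than $\nu/2$ times. By Lemma E.4 and $B\ge4$,
$$\mathbb P_k^{\rm dem}(k\notin\mathcal L)\le(2e^{1-B})^{\nu/2}\le e^{-b\nu/4}\le e^{-\varepsilon-3}.$$
If $|\mathcal L|>b$, then some $b$ nonzero actions other than $k$ have total count below $b\nu/2$. For a fixed set of such actions, this count is binomial with mean $b\nu$. Hence
$$\mathbb P_k^{\rm dem}(|\mathcal L|>b)\le(eN/b)^be^{-b\nu/8}=e^{-\varepsilon-(K-b)}\le e^{-\varepsilon-3}.$$
By safety, the event $G=\{k\in\mathcal L,\ |\mathcal L|\le b\}$ has $\mathbb P_k$-probability at least $1-2e^{-3}-\delta\ge3/4$.

Now draw $k$ uniformly from $[N]$. If the transcript is drawn from $\mathbb P_0$, independently of $k$, then $G$ has probability at most $b/N$. Apply Lemma E.2(c) to the two joint laws of $k$ and the transcript, and use Lemma E.3:
$$2pQ\ge\frac1N\sum_k\mathrm{KL}(\mathbb P_k\|\mathbb P_0)\ge\frac34\log\frac Nb-\log2\ge\frac12\log\frac Nb .$$
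The last step uses $N/b\ge16$. Hence
$$Q\ge\frac{TK}{32(\varepsilon+2K)}. \tag{B.3}$$

**Combining the bounds.** Let $f(y)=\min\{1,y/\varepsilon\}$, which is concave and subadditive. Inequality (B.1) gives $Q^*\gtrsim Tf(L)$. It remains to obtain the first term of $\Gamma$.

- If $B=\infty$, then (B.2) gives $Q^*\gtrsim Tf(M)$. Since $T\ge\varepsilon$, we have $f(M)=f(N-1)\ge f(N)/2$.
- If $B<\infty$ and $N<32$, then $\Gamma\lesssim L$ and nothing more is needed.
- If $B<\infty$ and $N\ge32$, then (B.3) gives $Q^*\gtrsim Tf(K)$. When $B\le N/16$, we have $K\ge\frac34B\log(N/B)$. Otherwise $K\ge\frac N{32}\log16$. In both cases $K\gtrsim B\log(1+N/B)$.

Thus $Q^*\gtrsim Tf(\Gamma)$. $\blacksquare$

## Appendix C Proofs of the Lemmas in Section 4

### C.1 Proof of Lemma 4.1

A vetoed action satisfies $g(a)\le m(a)-g(a)$, so the vetoed actions carry $g$-mass at most $d$. Since $\sum_ag(a)=1-d$, we get $Z\ge1-2d\ge1/2$. Convexity gives $-\log(1-2d)\le4d\log2\le3d$ for $d\le1/4$. The identity in (i) holds because $\sum_k\lambda_k\log p_k(a)=\log g(a)$. Finally, $g\log(m/g)\le m-g$ gives $\mathbb E_qJ\le d/Z\le2d$.

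For (ii), put $x=1-g(a)/m(a)=1-e^{-J(a)}$, so that $x\le\min\{1,J(a)\}$. Using $-\log(1-y)\le y/(1-y)$,
$$\log\frac{m(a)}{r(a)}=\log(1-d/3)-\log(1-x/3)\le-\frac d3+\frac x2.\qquad\blacksquare$$

### C.2 Proof of Lemma 4.2

**Initial value.** All weights equal $1/N$ in round one, which gives
$$\Phi_1=R\log(1+N/R)+N\log(1+R/N).$$
In Setting I, the bound $\log(1+y)\le\min\{y,\sqrt y\}$ yields $\Phi_1\le N+\sqrt{NR}\le5N+4\ell$. In Setting II, the second term is at most $B\le2B\log(1+N/B)$. In both cases $\Phi_1+3\ell\le\Lambda\le U$.

**Setup for one round.** Drop the index $t$ and evaluate all distributions at $a_t$. Let $\phi(z)=e^z-1-z$, with $\phi(-\infty)=\infty$. For each active $k$, define
$$u_k=\tau_t-s_{t,k},\quad z_k=\log\frac{p_k}{m},\quad\tilde z_k=\max\Big\{z_k,-\frac2{\lambda_k}\Big\},\quad\omega_k=\min\{1,\lambda_k\phi(z_k)\},\quad\rho_k=\lambda_k+\frac1R .$$
Since $\sum_k\lambda_k(e^{z_k}-1)=0$, we have $\sum_k\lambda_k\phi(z_k)=J$. Therefore
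$$\min\{1,J\}\le\sum_k\omega_k\le J. \tag{C.1}$$
If $\tilde z_k\ne z_k$, then $\lambda_k\phi(z_k)\ge\lambda_k(|z_k|-1)\ge1$. So truncation occurs only when $\omega_k=1$.

We also have
$$\min\{|z_k|,1/\lambda_k\}\le R. \tag{C.2}$$
In Setting II, this holds because $|z_k|\le B$. In Setting I, note that $\lambda_k\le1/u_k$ and that the largest weight is at least $1/N$. The top-scoring candidate thus has $u_k\le N$. By Step 5, every active candidate has $u_k\le N+U\le9R/16<R\log2$, which gives $1/\lambda_k\le R$.

**Bounds for one candidate.** We have $z_k\le e^{z_k}\le1/\lambda_k$, so $|\tilde z_k|\le\min\{|z_k|,2/\lambda_k\}$. With (C.2), this yields
$$\lambda_k|\tilde z_k|\le2,\qquad\rho_k|\tilde z_k|\le4,\qquad\rho_k\le2. \tag{C.3}$$
We claim that
$$\lambda_k\tilde z_k\le\lambda_k(e^{z_k}-1)-\omega_k,\qquad\lambda_k\rho_k\tilde z_k^2\le8\omega_k. \tag{C.4}$$

Without truncation, the first inequality follows from $z_k=e^{z_k}-1-\phi(z_k)$. With truncation, its left side is $-2$ and its right side is at least $-2$.

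When $\omega_k=1$, the second inequality follows from (C.3). When $\omega_k<1$, there is no truncation, and Lemma E.5(a) gives $\lambda_k\rho_kz_k^2\le\rho_k(2+|z_k|)\omega_k\le8\omega_k$.

**Change in the potential.** Both updates have the form $s_{t+1,k}=s_{t,k}+\xi+\kappa\tilde z_k$.

- After a query, $\kappa=1/32$ and $\xi=\frac1{32}\log(m/r)$.
- After acting, $\kappa=-\eta$ and $\xi=\eta\log(q/m)$. Here $J\le\log2<1$, so $\tilde z_k=z_k$ by (C.1).

Put $v_k=\kappa\tilde z_k$, so that $\rho_k|v_k|\le1/8$ by (C.3). Define
$$y_k=\frac{e^{v_k/R}-1}{e^{u_k/R}-1}=\lambda_kR(e^{v_k/R}-1).$$
For $|x|\le1$ we have $0\le e^x-1-x\le x^2$. It follows that $y_k\le\lambda_kv_k+\lambda_kv_k^2/R$ and $|y_k|\le\frac98\lambda_k|v_k|\le\frac12$. In particular $v_k<u_k$. The definition of $\psi$ and Lemma E.5(b) now give
$$\psi(u_k-v_k)-\psi(u_k)=-\log(1-y_k)\le y_k+y_k^2\le\lambda_kv_k+2\lambda_k\rho_kv_k^2 .$$

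Since $v_k<u_k$ for all $k$, the point $\tau=\tau_t+\xi$ is admissible in the definition of $\Phi_{t+1}$. Removing candidates only deletes positive terms. By the second inequality in (C.4),
$$\Phi_{t+1}-\Phi_t\le\xi+\kappa\sum_k\lambda_k\tilde z_k+16\kappa^2\sum_k\omega_k. \tag{C.5}$$

After a query, the first inequality in (C.4) gives $\sum_k\lambda_k\tilde z_k\le-\sum_k\omega_k$. By (C.1) and Lemma 4.1(ii), the right side of (C.5) is at most
$$\frac1{32}\Big(\log\frac mr-\frac12\sum_k\omega_k\Big)\le-\frac d{96}.$$

After acting, the first two terms of (C.5) add up to $\eta\sum_k\lambda_k\log(q/p_k)$, which is at most $3\eta d$ by Lemma 4.1(i). The last term is at most $16\eta^2J\le\eta J$. $\blacksquare$

## Appendix D Proofs for Section 6

**Proof of Proposition 6.1.** Let $\pi_1$ always play $0$, and let $\pi_2$ play $1$ with probability $1/T$. Take $\pi_1$ as the demonstrator. All demonstrations equal $0$, so the likelihood of $\pi_2$ stays at least $(1-1/T)^T\ge1/4$. Its posterior weight stays at least $1/5$. In each round the imitator therefore plays $1$ with conditional probability at least $1/(10T)$. It plays $1$ at some time with probability at least $1-e^{-1/10}>1/16$, whereas the demonstrator never does. $\blacksquare$

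**Proof of Proposition 6.2.** Let $\gamma=T^{-1/3}/4$, and let $\pi_\pm$ play $1$ with probability $1/2\pm\gamma$. Then
$$\mathrm{KL}(\pi_+\|\pi_-)=2\gamma\log\frac{1+2\gamma}{1-2\gamma}\le16\gamma^2 .$$
Suppose that $\mathbb E_+[Q_T]<T^{2/3}/4$. Lemma E.3 gives $\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le1/4$. By Lemma E.2(a), the two transcript laws are within $3/8$ in total variation.

Let $C_\pm$ be the event that $\sigma_t\le\pi_\pm$ for all $t\le T$. These events depend only on the transcript, and $\mathbb P_\pm(C_\pm)\ge15/16$. Hence $\mathbb P_+(C_+\cap C_-)\ge1/2$. On this intersection, every $\sigma_t$ has mass at most $1-2\gamma$. Therefore
$$\mathbb E_+[Q_T]=\mathbb E_+\sum_{t\le T}\Big(1-\sum_a\sigma_t(a)\Big)\ge\gamma T=T^{2/3}/4,$$
a contradiction. $\blacksquare$

## Appendix E Auxiliary Lemmas

**Lemma E.1** (Ville's inequality; see Durrett, 2019). If $(M_t)$ is a nonnegative supermartingale with $M_0=1$, then $\mathbb P(\sup_tM_t>v)\le1/v$ for every $v>0$.

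**Lemma E.2** (see Tsybakov, 2009, Chapter 2). For probability measures $P,P'$ and any event $E$:

- (a) $|P(E)-P'(E)|\le\sqrt{\mathrm{KL}(P\|P')/2}$;
- (b) $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$;
- (c) $\mathrm{KL}(P\|P')\ge P(E)\log(1/P'(E))-\log2$.

**Lemma E.3.** Suppose two demonstrators use fixed action distributions $p$ and $p'$ of full support. For any imitator, the laws of the transcripts of length $T$ satisfy $\mathrm{KL}(\mathbb P_p\|\mathbb P_{p'})=\mathbb E_p[Q_T]\,\mathrm{KL}(p\|p')$.

*Proof.* The imitator's factors cancel in the likelihood ratio, leaving one factor $p(a_t)/p'(a_t)$ for each query. Take logarithms and expectations. $\blacksquare$

**Lemma E.4** (Chernoff bounds; see Mitzenmacher and Upfal, 2017). If $X$ is binomial with mean $\bar x$, then $\mathbb P(X\le\bar x/2)\le e^{-\bar x/8}$, and $\mathbb P(X\ge y)\le(e\bar x/y)^y$ for $y\ge\bar x$.

**Lemma E.5.**

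- (a) $z^2\le(2+|z|)(e^z-1-z)$ for all real $z$.
- (b) $-\log(1-y)\le y+y^2$ for $|y|\le1/2$.
- (c) $x\tanh x\le2\log\cosh x$ for $x\ge0$.

*Proof.* For $z\ge0$, part (a) follows from $e^z-1-z\ge z^2/2$. For $z=-x<0$, the right side minus the left is $(2+x)e^{-x}-2+x$. This vanishes at zero and has derivative $1-(1+x)e^{-x}\ge0$.

For (b), the terms of order at least two in the power series sum to at most $y^2/(2(1-|y|))\le y^2$.

For (c), the right side minus the left vanishes at zero and has derivative $(\sinh x\cosh x-x)/\cosh^2x\ge0$. $\blacksquare$

## References

- Abbas, A. E. (2009). A Kullback–Leibler view of linear and log-linear pools. *Decision Analysis*.
- Audibert, J.-Y. and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.
- Axelrod, B., Garg, S., Sharan, V. and Valiant, G. (2020). Sample amplification: Increasing dataset size even when learning is impossible. *ICML*.
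- Bubeck, S., Cohen, M. B. and Li, Y. (2018). Sparsity, variance and curvature in multi-armed bandits. *ALT*.
- Cesa-Bianchi, N., Lugosi, G. and Stoltz, G. (2005). Minimizing regret with label efficient prediction. *IEEE Transactions on Information Theory*.
- Cohen, M. K., Hutter, M. and Nanda, N. (2022). Fully general online imitation learning. *Journal of Machine Learning Research* 23.
- Cohen, M. K., Hutter, M., Bengio, Y. and Russell, S. (2024). RL, but don't do anything I wouldn't do. arXiv preprint.
- Compton, S., Lugosi, G., Mourtada, J., Qian, J. and Zhivotovskiy, N. (2026). Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.
- Di, Q., Li, X., Ji, K., Zhang, C., Zhao, H. and Gu, Q. (2026). Understanding off- vs on-policy distillation: A tale of distinct training objectives. arXiv preprint.
- Durrett, R. (2019). *Probability: Theory and Examples*. Cambridge University Press.
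- Dwork, C. and Roth, A. (2014). The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*.
- Foster, D. J., Block, A. and Misra, D. (2024). Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*.
- Foster, D. J., Li, Z., Lykouris, T., Sridharan, K. and Tardos, É. (2016). Learning in games: Robustness of fast convergence. *NeurIPS*.
- Genest, C. and Zidek, J. V. (1986). Combining probability distributions: A critique and an annotated bibliography. *Statistical Science*.
- Kalai, A. T., Kalai, Y. T. and Zamir, O. (2025). Consensus sampling for safer generative AI. arXiv preprint.
- Li, L., Littman, M. L. and Walsh, T. J. (2008). Knows what it knows: A framework for self-aware learning. *ICML*.
- Mitzenmacher, M. and Upfal, E. (2017). *Probability and Computing*. Cambridge University Press.
- Neyman, E. and Roughgarden, T. (2021). From proper scoring rules to max-min optimal forecast aggregation. arXiv:2102.07081.
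- Plaut, B., Zhu, H. and Russell, S. (2025). Avoiding catastrophe in online learning by asking for help. *ICML*.
- Ross, S., Gordon, G. and Bagnell, D. (2011). A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*.
- Sekhari, A., Sridharan, K., Sun, W. and Wu, R. (2023). Selective sampling and imitation learning via online regression. *NeurIPS*.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Vyas, N., Kakade, S. and Barak, B. (2023). On provable copyright protection for generative models. *ICML*.
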